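\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\renewcommand{\paragraph}[1]{\par\vspace{4pt}\textit{#1}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\LSB}{\textsc{Low-Sensing Backoff}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\setlist{itemsep=2pt,topsep=4pt}

\title{Low-Sensing Backoff, One Packet at a Time:\\
A Short Proof of Constant Throughput and Full Energy Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contention resolution, packets arrive over time, and each must at some point be the only sender on a shared slotted channel. A packet that listens to a slot hears silence, a success, or noise. Bender, Fineman, Gilbert, Kuszmaul, and Young showed that little listening is needed. If an adaptive adversary injects $N$ packets and jams $\J$ slots, then with high probability in $N+\J$ their algorithm \LSB{} has constant throughput, and each packet accesses the channel $O(\ln^4(N+\J))$ times. Their proof follows a three-term potential across intervals of state-dependent length and joins the intervals by a betting game.

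We give a short, self-contained proof of this theorem for the same algorithm. The throughput bound comes from two one-slot calculations and a covering argument, and the energy bound from counting one packet's window updates. We also recover the guarantees for infinite streams, for adversarial queuing at a sufficiently small constant rate, and for reactive jamming, where a packet's energy may grow with the number of jammed slots.
\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized \defn{backoff}~\cite{MB76} lets devices that know nothing about one another share a channel that carries one message at a time. In the underlying \defn{contention-resolution problem}, packets arrive online and each needs one slot to itself. A protocol should waste few slots on silence and collisions. It should also spend little energy, and both sending and listening cost energy.

\paragraph{Listening rarely.}
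Bender, Fineman, Gilbert, Kuszmaul, and Young~\cite{BFGKY} proved that these goals are compatible, even under adversarial jamming. In their algorithm, \LSB, a packet sleeps through almost every slot. When it wakes, it adjusts its sending probability by a small factor according to what it hears.

\paragraph{Past work: a potential function and a betting game.}
The analysis in~\cite{BFGKY} is much longer than the algorithm. Its potential has a term for the largest window in the system. That term falls only after all packets with nearly maximal windows have woken up, so progress is measured over intervals whose lengths depend on the state. The slots of an interval are sorted into three contention regimes, and the highest regime is split into logarithmically many classes. Each interval gets a progress bound, and also a tail bound in case progress fails. Finally, a betting game, analyzed one bet size at a time, combines the intervals.

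\paragraph{This paper.}
We never look at the largest window. We show instead that \emph{any one packet} that stays for a long time certifies, with high probability, that a constant fraction of its slots were not silent. A greedy choice of disjoint intervals extends this conclusion to the whole execution. A separate calculation shows that non-silent slots are paid for by successes and jamming. Both calculations concern a single slot, and the only probabilistic theorem we import is the maximal inequality for nonnegative supermartingales.

\subsection{Model}\label{sec:model}

The model is that of~\cite{BFGKY}. At the start of each slot, an adversary injects any finite number of packets. Each packet present then sleeps, listens, or sends, and the last two actions are \defn{channel accesses}. The adversary may \defn{jam} the slot. An unjammed slot is \defn{silent} if nobody sends. It is \defn{successful} if exactly one packet sends, and that packet then leaves. All other slots are \defn{noisy}. A packet that accesses the channel learns which of the three cases occurred. A slot is \defn{full} if it is not silent. A packet is \defn{active} from the slot of its injection through the slot of its success, and a slot is active if some packet is.

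The adversary is \defn{adaptive}: it knows the entire history, including all coin flips, through the previous slot.

\paragraph{Throughput and implicit throughput.}
Let $N_t$, $T_t$, and $\J_t$ count the arrivals, successes, and jammed active slots through slot $t$. The \defn{throughput} is $T_t+\J_t$ divided by the number of active slots so far, and so is at most $1$. The \defn{implicit throughput}~\cite{BKKP} is $N_t+\J_t$ divided by the same number. (Counting jammed inactive slots as well would only weaken our lower bounds on throughput and our upper bounds on energy.) For a finite stream, $N$ and $\J$ are the totals.

\paragraph{Adversarial queuing.}
A stream has \defn{granularity} $S$ and \defn{rate} $\lambda$ if, in any $S$ consecutive slots, arrivals plus jammed slots number at most $\lambda S$.

\paragraph{High probability.}
A statement holds \defn{w.h.p.\ in $n$} if, for each constant $k\ge1$, it holds with probability at least $1-n^{-k}$. Hidden constants, including the threshold for a ``sufficiently small'' rate, may depend on $k$ and on the algorithm's two parameters. The parameters themselves are fixed in Section~\ref{sec:alg} and do not depend on $k$.

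\subsection{Main results}\label{sec:results}

The statements here and in Section~\ref{sec:reactive} concern \LSB. Together they cover the theorems and corollaries of~\cite[Sections~1.2 and~1.3]{BFGKY}.

\begin{theorem}[\textbf{Implicit throughput, finite or infinite streams}]\label{thm:main}
For all constants $k,\Lambda\ge1$ there is $\delta\in(0,1]$ such that, for every $t$, with probability at least $1-t^{-k}$ the following hold at the $t$-th active slot, if there is one.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The implicit throughput is at least $\delta$.
\item If $t\ge1/\delta$ and the implicit throughput is at most $\Lambda$, then the throughput is at least $\delta$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\textbf{Throughput, finite streams}]\label{cor:finite}
W.h.p.\ in $n$, for every $t$ with $N_t+\J_t\le n$, only $O(n)$ of the first $t$ slots are active. In particular, a finite stream is delivered in full with throughput $\Theta(1)$, w.h.p.\ in $N+\J$.
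\end{corollary}

\begin{corollary}[\textbf{Backlog, adversarial queuing}]\label{cor:backlog}
With granularity $S$ and a sufficiently small constant rate $\lambda$, at most $\lambda S$ packets are active in any given slot, w.h.p.\ in $S$.
\end{corollary}

\begin{theorem}[\textbf{Energy, finite or infinite streams}]\label{thm:energy}
Let $n\ge2$. Against an adaptive adversary, w.h.p.\ in $n$, for every $t$ with $N_t+\J_t\le n$, every packet makes $O(\ln^4n)$ accesses in the first $t$ slots.
\end{theorem}

\begin{theorem}[\textbf{Energy, adversarial queuing}]\label{thm:queue}
Against an adaptive adversary with granularity $S$ and a sufficiently small constant rate, any given packet makes $O(\ln^4S)$ accesses, w.h.p.\ in $S$.
\end{theorem}

A ``given'' packet is named in advance by its rank, either among all arrivals or among the arrivals of a given slot. We use a deterministic parameter $n$ because $N+\J$ may depend on the coin flips. Nothing is lost: summing over $n$ with exponent $k+1$, the probability that a conclusion fails for some $n\ge n_0$ is $O(n_0^{-k})$. Outside this event, one may take $n=N+\J$ or $n=N_t+\J_t$ whenever that value is at least $n_0$.

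\subsection{Extensions to a reactive adversary}\label{sec:reactive}

A \defn{reactive} adversary is an adaptive adversary that may also see who sends in the current slot, though not who listens, before deciding whether to jam. A packet injected in response to a slot's transmissions first acts in the next slot, and we count it as injected there.

\begin{theorem}[\textbf{Reactive adversary}]\label{thm:reactive}
Against a reactive adversary, Theorem~\ref{thm:main} and Corollaries~\ref{cor:finite} and~\ref{cor:backlog} still hold, together with the following energy bounds.
\begin{enumerate}
\item \textbf{Finite or infinite streams.} W.h.p.\ in $n\ge2$, for every $t$ with $N_t+\J_t\le n$, every packet makes $O((\J_t+\ln n)\ln^3n)$ accesses in the first $t$ slots, and the average over packets is $O((\J_t/N_t+\ln n)\ln^3n)$. In a finite stream, every packet makes $O((\J+1)\ln^4(2N))$ accesses, w.h.p.\ in $N+\J$.
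\item \textbf{Adversarial queuing.} With granularity $S$ and a sufficiently small constant rate, w.h.p.\ in $S$, any given packet makes at most $S$ accesses, and any given interval of at least $S$ slots has $O(\ln^4S)$ accesses per slot on average.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{Robustness and energy.}
Awerbuch, Richa, and Scheideler~\cite{ARS} used multiplicative updates to obtain constant throughput under jamming for a fixed set of stations. For adversarial arrivals, Bender, Fineman, Gilbert, and Young~\cite{BFGY} obtained constant expected throughput with few sending attempts. Chang, Jin, and Pettie~\cite{CJP} reached utilization close to $1/e$ with a multiplicative rule and a potential-function analysis. These protocols do not economize on listening. Bender, Kopelowitz, Pettie, and Young~\cite{BKPY} do, but their transmissions carry extra information. See~\cite{Survey} for a survey.

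\paragraph{The original analysis.}
The closest work is~\cite{BFGKY}, which contains the only earlier proof of these results that we know. We invoke none of its lemmas, but we take four ideas from it:
\begin{itemize}
\item using $\sum_u1/\ln w_u$, offset by successes, to control high contention;
\item measuring the time to recover from window $w$ by $w/\ln^2w$;
\item noting that a packet that hears silence had a fair chance of succeeding instead;
\item reducing adversarial queuing to short runs of active slots.
\end{itemize}
Our contribution is to separate the first two ideas and prove each in one-slot form (Lemmas~\ref{lem:full} and~\ref{lem:packet}), and then to join them by a covering argument.

\paragraph{Techniques.}
Exponential drift bounds are classical, and Hajek~\cite{Hajek} applied them to multiple-access channels. Lemma~\ref{lem:race} is a standard adaptive Chernoff-type bound; compare Kuszmaul and Qi~\cite{KQ}. The greedy covering is the usual argument for the one-sided Hardy--Littlewood maximal inequality; compare Riesz~\cite{Riesz}. Splitting time into residue classes is Hoeffding's device for $m$-dependent sums~\cite{Hoeffding}. For other protocols, Chen, Jiang, and Zheng~\cite{CJZ} and Cai et al.~\cite{Cai} also bound the crowded slots in aggregate and follow a single packet through uncrowded ones.

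\section{The \LSB{} Algorithm}\label{sec:alg}

The algorithm of~\cite{BFGKY} has two parameters, $c$ and $\wmin$, which that paper takes to be sufficiently large constants. We need only
\[
c\ge1,\qquad \wmin\ge e^{10},\qquad c\ln^3\wmin\le\wmin .
\]
Each packet keeps a \defn{window} $w\ge\wmin$. Throughout, we write
\[
\ell=\ln w,\qquad p=\frac1w,\qquad q=\frac{c\ell^3}{w},
\]
with a subscript when the packet must be named. Note that $q$ decreases with $w$ and that $2p\le q\le1$. Figure~\ref{fig:alg} gives the algorithm. A packet accesses the channel with probability $q$ and sends with probability $p$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\smallskip
Start with $w=\wmin$. In each slot, sleep with probability $1-q$. Otherwise:
\begin{itemize}
\item Listen, and with probability $p/q$ also send.
\item On hearing noise, \defn{back off}: $w\leftarrow w\,(1+1/(c\ell))$.
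\item On hearing silence, \defn{back on}: $w\leftarrow\max\{\wmin,\ w/(1+1/(c\ell))\}$.
\end{itemize}
\smallskip
\end{minipage}}
\caption{\LSB{}~\cite{BFGKY}, for one packet.}\label{fig:alg}
\end{figure}

\section{Technical Overview}\label{sec:overview}

We measure a window in three ways, one for each part of the proof.

\paragraph{Collisions: $1/\ell$.}
An update changes $1/\ell$ by about $p/q$, and a packet listens with probability $q$. So $H=\sum_u1/\ell_u$ falls by about the \defn{contention} $C=\sum_up_u$ in a noisy slot, and rises by about $C$ in a silent one. When $C$ is large, the fall in $H$ pays for collisions. When $C$ is bounded, collisions are at most a constant times as likely as slots with one sender. Since an arrival adds at most $1$ to $H$, this gives an upper bound on the number of full slots (Section~\ref{sec:full}).

\paragraph{Silence: $w/\ell^2$.}
An update changes $w/\ell^2$ by about $1/q$. For a large window, this quantity therefore falls by a constant per silent slot on average, and rises by at most about a constant per full slot. It starts at its minimum, so a packet cannot live through a long, nearly silent stretch (Section~\ref{sec:packet}). Covering time by such stretches gives a lower bound on the number of full slots. Comparing the two bounds gives the throughput (Section~\ref{sec:cover}).

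\paragraph{Energy: $\ell^2$.}
An update changes $\ell^2$ by about $2/c$, whatever the window. So backoffs cannot greatly outnumber backons, and each backon was a chance to succeed (Section~\ref{sec:energy}).

\section{Analysis}\label{sec:analysis}

Unless we say otherwise, the adversary may be reactive.

\subsection{Preliminaries}\label{sec:prelim}

By fixing its private coins, we may assume that the adversary is deterministic. The history before a slot then determines that slot's injections. We reveal the rest of the slot in three steps.
\begin{enumerate}
\item Each packet sends independently with probability $p$. Senders count as listeners.
\item The adversary's jamming decision is revealed.
\item Each non-sender listens independently with probability $(q-p)/(1-p)$, which lies in $[q/2,q]$.
\end{enumerate}
In one-slot calculations, probabilities and expectations are conditioned on the history before the slot, and $\Delta$ denotes change during the slot.

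\begin{fact}\label{fact:exp}
Let $y$ and $z$ be real.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $0\le z\le1$, then $e^{zy}-1\le z(e^y-1)$. In particular, $e^z\le1+2z$ and $e^{-z}\le1-z/2$.
\item If $yz\le0$, then $e^{y+z}-1\le(e^y-1)+(e^z-1)$.
\end{enumerate}
\end{fact}

Part (a) is convexity, and part (b) says that $(e^y-1)(e^z-1)\le0$. The next fact is the maximal inequality for the nonnegative supermartingale $e^{Y_s}$.

\begin{fact}[Ville~\cite{Ville}]\label{fact:ville}
Let $Y_0=0,Y_1,Y_2,\dots$ be adapted to a filtration $(\mathcal F_s)$, with $\E[e^{Y_{s+1}-Y_s}\mid\mathcal F_s]\le1$ for all $s$. Then for every $a\ge0$, $\Pr[Y_s\ge a\text{ for some }s]\le e^{-a}$.
\end{fact}

\begin{lemma}[\textbf{Size of one update}]\label{lem:step}
A backoff lowers $1/\ell$, raises $w/\ell^2$, and raises $\ell^2$, by amounts within a factor of $2$ of
\[
p/q,\qquad 1/q,\qquad 2/c,
\]
respectively. A backon does the reverse with the same bounds, except that its changes may be smaller if $w<2\wmin$.
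\end{lemma}

\begin{proof}
Let $\sigma=1/(c\ell)\le0.1$. An update moves $\ell$ by $\ln(1+\sigma)\in[0.9\sigma,\sigma]$, unless it is cut short at $\wmin$, which requires $w<2\wmin$. The derivatives of the three quantities with respect to $\ell$, multiplied by $\sigma$, are $-p/q$, $(1-2/\ell)/q$, and $2/c$. Here $0.8\le1-2/\ell\le1$, and each derivative varies by a factor of at most $e^{0.1}$ along the move. The claim follows because $0.9\cdot0.8\cdot e^{-0.1}>1/2$ and $e^{0.1}<2$.
\end{proof}

\subsection{An upper bound on the number of full slots}\label{sec:full}

\begin{lemma}[\textbf{Successes and jamming pay for full slots}]\label{lem:full}
For every $\eta\in(0,1]$ there is a constant $K$ such that, for all $t$ and $a\ge0$, with probability at least $1-e^{-a}$ the number of full active slots through slot $t$ is at most $\eta N_t+K(T_t+\J_t+a)$.
\end{lemma}

\begin{proof}
Let $H_s$ be the sum of $1/\ell_u$ over the packets remaining after slot $s$. Among the first $s$ slots, let $V_s$ count those with exactly one sender and $X_s$ those with at least two. Put $C_0=64+8/\eta$ and $\gamma=\eta e^{-2C_0}/12$, and define
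\[
Y_s=\gamma\,(H_s-N_s+X_s/\eta)-V_s .
\]
We claim that $\E[e^{\Delta Y}]\le1$ in every slot. Given the claim, Fact~\ref{fact:ville} and $H_t\ge0$ show that $X_t\le\eta N_t+(\eta/\gamma)(V_t+a)$ with probability at least $1-e^{-a}$. This suffices, since $V_t\le T_t+\J_t$ and at most $X_t+T_t+\J_t$ active slots are full.

\paragraph{The listening coins.}
Arrivals and departures do not increase $H-N$, so we need only consider the change $D$ in $H$ caused by window updates. Let $C=\sum_up_u$. Condition on steps 1 and 2 of the slot, after which the packets update independently, and apply Lemma~\ref{lem:step} and Fact~\ref{fact:exp}(a). With no sender, whether or not the slot is jammed,
\[
\E[e^{\gamma D}]\le\prod_u\Bigl(1+q_u\bigl(e^{2\gamma p_u/q_u}-1\bigr)\Bigr)\le\prod_u(1+4\gamma p_u)\le e^{4\gamma C}.
\]
With one sender, nobody hears silence, so $D\le0$. With at least two senders,
\[
\E[e^{\gamma D}]\le\prod_u\Bigl(1-\frac{q_u}2\bigl(1-e^{-\gamma p_u/(2q_u)}\bigr)\Bigr)\le\prod_u(1-\gamma p_u/8)\le e^{-\gamma C/8}.
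\]

\paragraph{The sending coins.}
Let $P_0,P_1,P_2$ be the probabilities of these three cases, so that
\[
\E[e^{\Delta Y}]\le P_0\,e^{4\gamma C}+P_1/e+P_2\,e^{\gamma(1/\eta-C/8)} .
\]
From $P_0=\prod_u(1-p_u)$ we get $e^{-2C}\le P_0\le e^{-C}$. Also $P_1\ge CP_0$ and $P_2\le C$. By Fact~\ref{fact:exp}(a),
\[
P_0(e^{4\gamma C}-1)\le4\gamma P_0(e^C-1)\le4\gamma(1-P_0)=4\gamma(P_1+P_2).
\]
Since $4\gamma+1/e\le1/2$, it follows that
\[
\E[e^{\Delta Y}]-1\le-P_1/2+P_2\bigl[4\gamma+e^{\gamma(1/\eta-C/8)}-1\bigr].
\]
If $C\ge C_0$, the bracket is at most $4\gamma+e^{-8\gamma}-1\le0$. If $C<C_0$, the bracket is at most $6\gamma/\eta=e^{-2C_0}/2$, while $P_2\le C\le P_1/P_0\le e^{2C_0}P_1$. In both cases the right side is at most $0$.
\end{proof}

\subsection{Full slots during the life of one packet}\label{sec:packet}

The next lemma assumes nothing about the number of other packets or about their windows.

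\begin{lemma}[\textbf{A long life contains many full slots}]\label{lem:packet}
For every $k\ge1$, the following holds for all sufficiently small $\eps>0$ and all integers $m\ge1/\eps$. Condition on any history up to the injection of a packet $u$, and consider the $m$ slots starting with its injection. The probability that $u$ is active in all of them and that at most $\eps m$ of them are full is at most $m^{-k}$.
\end{lemma}

\begin{proof}
Put $A=16k$. Choose $W_0\ge2\wmin$ so that $p/q=1/(c\ell^3)\le e^{-2A}/8$ whenever $w\ge W_0$, and put $B=6e^{2A}W_0$. Let $\eps\le1/(16B)$ be so small that, for all $m\ge1/\eps$,
\[
\theta:=\frac{A\ln m}{m}\le\min\Bigl\{\frac1B,\frac1{\sqrt m}\Bigr\}.
\]
Let $x_s$ be $u$'s value of $w/\ell^2$ after its first $s$ slots, so that $x_s\ge x_0$. Let $F_s$ count the full slots among them, and define
\[
Y_s=\theta A(x_s-x_0)+\theta s/8-\theta BF_s .
\]
Freeze $Y$ as soon as $s=m$, or $u$ has left, or $u$'s listening probability $q$ is below $\theta$.

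\paragraph{One slot.}
Suppose $Y$ is not yet frozen, so that $\theta/q\le1$. Let $\beta\ge p$ be the probability that the slot is full. In a full slot $\Delta x\ge0$, and in a silent slot $\Delta F=0$. Hence Fact~\ref{fact:exp}(b) gives
\[
\E\bigl[e^{\theta A\Delta x-\theta B\Delta F}\bigr]-1\le\E\bigl[e^{\theta A\Delta x}-1\bigr]+\E\bigl[e^{-\theta B\Delta F}-1\bigr].
\]
The right side has three contributions, which we bound by Lemma~\ref{lem:step} and Fact~\ref{fact:exp}(a).
\begin{itemize}
\item To back off, $u$ must send, or else listen in step 3 of a full slot. So backoffs contribute at most
\[
(p+\beta q)\bigl(e^{2A\theta/q}-1\bigr)\le\theta e^{2A}(p/q+\beta).
\]
\item Backons contribute at most $0$. If $w\ge2\wmin$, then, as $A\ge2$, they contribute at most
\[
(1-\beta)(q/2)\bigl(e^{-\theta/q}-1\bigr)\le-\theta(1-\beta)/4 .
\]
\item The last expectation is $\beta(e^{-\theta B}-1)\le-\theta\beta B/2$.
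\end{itemize}
If $w\ge W_0$, the total is at most $\theta(1/8-1/4)+\theta\beta(e^{2A}+1/4-B/2)\le-\theta/8$. If $w<W_0$, then $\beta\ge p>1/W_0$, and the total is at most $\theta(2e^{2A}-3e^{2A})\le-\theta/8$. Either way, $\E[e^{\Delta Y}]\le e^{\theta/8}(1-\theta/8)\le1$.

\paragraph{The frozen value.}
Suppose the event in the lemma occurs. Then $Y$ freezes with $s=m$ or with $q<\theta$. In the first case, $\theta s/8=2k\ln m$. In the second, $w\ge1/q>1/\theta\ge\sqrt m$, so
\[
\theta x_s=c\ell\,\theta/q\ge\ell\ge\tfrac12\ln m .
\]
As $\theta x_0\le\theta B\le1\le\frac14\ln m$, this gives $\theta A(x_s-x_0)\ge4k\ln m$. In both cases the first two terms of $Y_s$ are nonnegative, and $\theta BF_s\le\theta B\eps m\le k\ln m$. So $Y_s\ge k\ln m$, which has probability at most $m^{-k}$ by Fact~\ref{fact:ville}.
\end{proof}

\subsection{Proving throughput via a covering argument}\label{sec:cover}

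Fix $k,\Lambda\ge1$. Take $\eps$ as in Lemma~\ref{lem:packet} for the exponent $2k+8$, with $1/\eps$ an integer that is at least $32\Lambda$. The \defn{load} of an interval of slots is its number of full slots plus $\eps^2$ times its number of arrivals. An interval of $m$ slots is
\begin{itemize}
\item \defn{heavy} if its load is at least $\eps m$;
\item \defn{stalled} if it is not heavy, $m\ge1/\eps$, and some packet injected in its first slot is active in its last.
\end{itemize}

\begin{lemma}[\textbf{Few slots end a stalled interval}]\label{lem:stalled}
With probability $1-O(t^{-k-1})$, at most half of the slots $1,\dots,t$ are the last slot of a stalled interval.
\end{lemma}

\begin{proof}
A stalled interval of $m$ slots has fewer than $\eps m$ full slots and fewer than $m/\eps\le m^2$ arrivals. Fix an interval of $m$ slots and the history before it, which determines the injections in its first slot. If these number more than $m^2$, the interval cannot stall. Otherwise, by Lemma~\ref{lem:packet} and a union bound, it stalls with probability at most $m^{-2k-6}$.

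Let $b=\lfloor\sqrt t\rfloor$. The probability that some interval in $[1,t]$ longer than $b$ stalls is at most $t^2\cdot t^{-k-3}=t^{-k-1}$.

For shorter intervals, let $E_s$ be the event that a stalled interval of length at most $b$ ends at $s$. This event is determined by the history through slot $s$. Given the history through slot $s-b$, its probability is at most $\sum_{m\ge1/\eps}m^{-2}\le2\eps\le1/16$. Now split $[1,t]$ into residue classes modulo $b$, and consider a class with $r\ge b$ slots. By successive conditioning, any specified $\lceil r/2\rceil$ of its events all occur with probability at most $16^{-r/2}$. So at least half of its events occur with probability at most $2^r16^{-r/2}\le2^{-b}$. A union bound over the classes costs $b2^{-b}=O(t^{-k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete the inactive slots. No coins are flipped in them, so what remains is an execution against another deterministic adversary. The $t$-th active slot exists exactly when slots $1,\dots,t$ of the new execution are all active.

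Apply Lemma~\ref{lem:stalled}, and apply Lemma~\ref{lem:full} with $\eta=\eps^2$ and $a=\sqrt t$. If $t$ is at least a large constant $t_0$, both conclusions hold with probability at least $1-t^{-k}$. Assume that they do, that slots $1,\dots,t$ are active, and that $N_t\le\Lambda t$.

\paragraph{Every slot $s\in[1/\eps,t]$ ends a heavy or stalled interval.}
Consider the $1/\eps$ slots ending at $s$. If one of them is full, they form a heavy interval. If none is, then a packet active in the first of them is still active at $s$. The interval from its injection to $s$ has length at least $1/\eps$, so it is heavy or stalled.

\paragraph{Covering.}
Thus at least $t/2-1/\eps\ge t/3$ slots of $[1,t]$ end a heavy interval. Take the last such slot and a heavy interval ending there. Then take the last such slot strictly before that interval, and continue in the same way. The chosen intervals are disjoint and cover all these slots, so $[1,t]$ has load at least $\eps t/3$. Comparing with Lemma~\ref{lem:full},
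\[
\eps t/3\le2\eps^2N_t+K(T_t+\J_t+\sqrt t)\le\eps t/16+K(T_t+\J_t+\sqrt t).
\]
For large enough $t_0$, this gives $T_t+\J_t\ge\eps t/(8K)$.

Put $\delta=\min\{\eps/(8K),1/t_0\}$. We have proved (b). Since $N_t\ge T_t$, we have also proved (a) when $t\ge t_0$ and $N_t\le\Lambda t$. In the remaining cases (a) is immediate, because either $N_t>t$ or $N_t\ge1>\delta t$.
\end{proof}

From here on, $\delta$ denotes the constant of Theorem~\ref{thm:main} with $\Lambda=1$.

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
By Theorem~\ref{thm:main}(a), w.h.p.\ in $n$, active slot number $\lfloor n/\delta\rfloor+1$ cannot occur while arrivals plus jammed slots number at most $n$.
\end{proof}

\paragraph{Adversarial queuing.}
A \defn{run} is a maximal interval of active slots. Let $R_t$ be the length of the run containing slot $t$, or $0$ if $t$ is inactive. If $\lambda S<1$, no packet ever arrives, so we assume $S\ge1/\lambda$. For small $\lambda$, a failure probability of $O(S^{-k-1})$ is then at most $S^{-k}$.

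\begin{lemma}[\textbf{Runs are short}]\label{lem:runs}
Fix $\kappa\ge2$. With granularity $S$ and a sufficiently small constant rate, $\Pr[R_t\ge m]=O(m^{1-\kappa})$ for all $t$ and all integers $m\ge S$. The same bound holds for the run containing any given packet.
\end{lemma}

\begin{proof}
Take $\delta$ for the exponent $\kappa$, and let $\lambda\le\delta/3$. In any $m\ge S$ consecutive slots, arrivals plus jammed slots number at most $2\lambda m<\delta m$. A run starts from an empty system, so given the history before it, it is a fresh execution. By Theorem~\ref{thm:main}(a), it lasts at least $m$ slots with probability at most $m^{-\kappa}$. Summing over the run's first slot $j$,
\[
\Pr[R_t\ge m]\le\sum_{j\le t}\max\{m,\ t-j+1\}^{-\kappa}=O(m^{1-\kappa}).
\]
This also covers a packet named by its injection slot. For the $t$-th packet overall, use the same sum with $j$ the rank of the run's first packet. This is valid because a run of length at least $S$ has no more packets than slots.
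\end{proof}

Corollary~\ref{cor:backlog} follows with $\kappa=k+2$: if $R_t<S$, then every packet active in slot $t$ arrived within the last $S$ slots.

\subsection{Channel access/energy bounds}\label{sec:energy}

\begin{lemma}[\textbf{Comparing two counts}]\label{lem:race}
Let $\rho\ge1$ and $a\ge0$. For each slot $s$, let $E_s$ and $G_s$ be events determined by the end of that slot, with $\Pr[E_s]\le\rho\Pr[G_s]$ given any history before it. With probability at least $1-e^{-a}$, at all times the numbers of occurrences so far satisfy $\#E\le4\rho(\#G+a)$.
\end{lemma}

\begin{proof}
Let $Y=\#E/(4\rho)-\#G$. Fact~\ref{fact:exp} gives $\E[e^{\Delta Y}]-1\le\Pr[E_s]/(2\rho)-\Pr[G_s]/2\le0$. Apply Fact~\ref{fact:ville}.
\end{proof}

\begin{lemma}[\textbf{Accesses by one packet}]\label{lem:energy}
Let $m\ge2$, and condition on any history up to the injection of a packet $u$. W.h.p.\ in $m$, at all times during its first $m$ slots, $u$ has made $O((j_u+\ln m)\ln^3m)$ accesses. Here $j_u$ counts the jammed slots so far in which $u$ was the only sender. If the adversary is not reactive, the term $j_u$ can be omitted.
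\end{lemma}

\begin{proof}
Fix $k$ and let $a=\ln(3m^k)$. We discard three events, each of probability at most $e^{-a}$. Choose a window $W=m^{O(1)}$, at least $\wmin$, whose listening probability is at most $e^{-a}/m$. The first discarded event is that $u$ accesses the channel with $w>W$ in one of its first $m$ slots. Outside this event, $\ell\le L:=\ln(2W)=O(\ln m)$ throughout those slots. Let $U$ and $D$ count $u$'s backoffs and backons so far.

\paragraph{Backons.}
In a given slot, let $\pi$ be the probability that no other packet sends. Then $u$ hears silence with probability at most $q\pi$, and it is the only sender with probability $p\pi$. Apply Lemma~\ref{lem:race} with $\rho=cL^3$ to the events ``$u$ hears silence while $w\le W$'' and ``$u$ is the only sender.'' The latter has occurred at most $j_u+1$ times, so
\[
D\le4cL^3(j_u+1+a).
\]
If the adversary is not reactive, the history determines whether the slot is jammed, and a jammed slot is never silent. We may then take ``$u$ succeeds'' as the second event, which removes $j_u$.

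\paragraph{Backoffs.}
By Lemma~\ref{lem:step}, a backoff raises $\ell^2$ by at least $1/c$, and a backon lowers it by at most $4/c$. Hence $U\le4D+cL^2$.

\paragraph{Overheard successes.}
An access causes no update if it hears another packet succeed, and these accesses must be counted too. The probability that exactly one other packet sends is at most the probability that an odd number of them do, which is $\frac12\bigl(1-\prod_{v\ne u}(1-2p_v)\bigr)\le\frac12$. Whether $u$ accesses the channel is independent of these sends. So Lemma~\ref{lem:race} applies with $\rho=2$ to the events ``$u$ accesses the channel'' and ``$u$ backs off, backs on, or succeeds.'' The number of accesses is therefore at most $8(U+D+1+a)$, and the bounds on $U$ and $D$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:energy} and~\ref{thm:reactive}(1)]
By Corollary~\ref{cor:finite}, w.h.p.\ in $n$, no packet is active for more than $m=\lceil n/\delta\rceil$ slots while $N_t+\J_t\le n$. Apply Lemma~\ref{lem:energy} with this $m$ to each of the first $n$ packets, and take a union bound. The per-packet and average bounds follow, since $\sum_uj_u\le\J_t$. For the last claim of Theorem~\ref{thm:reactive}(1), take $n=N+\J$. If $\J\le N$, then $\ln n\le\ln(2N)$. If $\J>N$, there are only $O(\J)$ active slots.
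\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:queue} and~\ref{thm:reactive}(2)]
By Lemma~\ref{lem:runs}, w.h.p.\ in $S$ the given packet is active for fewer than $S$ slots, and so makes fewer than $S$ accesses. If the adversary is not reactive, Lemma~\ref{lem:energy} with $m=S$ improves this to $O(\ln^4S)$.

For the average, use both lemmas with exponent $\kappa=2k+6$. Call a block of $S$ slots \emph{typical} if every run meeting it is shorter than $S$, and the conclusion of Lemma~\ref{lem:energy} with $m=S$ holds for the at most $2\lambda S$ packets injected in the block or in the $S$ slots before it. A block is atypical with probability $O(S^{2-\kappa})$. In a typical block only those packets can be active, and the values $j_u$ of the active ones sum to at most $3\lambda S$. So a typical block has $O(S\ln^4S)$ accesses.

In any block, with first slot $t$, the number $Z$ of accesses is at most $S(R_t+2S)$. Hence $\E[Z^2]=O(S^4)$ by Lemma~\ref{lem:runs}, and Cauchy--Schwarz gives $\E[Z\cdot\mathbf 1_{\rm atypical}]=O(S^{3-\kappa/2})=O(S^{-k})$. Cover a given interval of $M\ge S$ slots by at most $2M/S$ blocks. By Markov's inequality, the atypical blocks contribute more than $M$ accesses with probability $O(S^{-k-1})$.
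\end{proof}

Sections~\ref{sec:full}--\ref{sec:cover} allowed a reactive adversary throughout, so this also completes the proof of Theorem~\ref{thm:reactive}.

\section{Conclusion and Future Work}

The guarantees of \LSB{} can be proved without a potential for the whole state of the system. Collisions are controlled by a sum over packets, silence is controlled by one packet at a time, and the two bounds meet in a count of full slots.

We have not optimized constants, and the throughput constant in our proof is tiny. It would be interesting to know whether packets that listen only polylogarithmically often can approach the utilization $1/e$ obtained in~\cite{CJP}. Another question is how far the bound of $O(\ln^4n)$ accesses can be reduced by changing the listening probability and the update factor.

\end{document}
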